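# Minimax estimation risk in conditional expectiles of stationary GARCH processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately a one-step-ahead conditional expectile can be estimated from $n$ returns, uniformly over stationary GARCH models. The level $\tau\ne1/2$ is fixed, the innovations are iid with a bounded density, and the loss is the squared error in units of current volatility, capped at one. Over all strictly stationary GJR-GARCH models of order $p\le n^\gamma$, $\gamma<1$, with unit-variance innovations, the minimax risk is of order $p\log n/n$. For GARCH(1,1) models whose innovations have a bounded fourth moment and whose returns have tail index at least $2\kappa$, it is of order $\{\log\log n+\log\min(1/\kappa,n)\}/n$, uniformly in $\kappa\in[0,1]$. The latter lower bound holds even if the innovations are known to be Gaussian. No estimator is therefore uniformly root-$n$ accurate on these classes. A two-step estimator attains both rates without compactness, identification or mixing conditions.

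## 1 Introduction

Capital requirements rest on forecasts of tail risk, and these forecasts come from fitted models. Expectiles (Newey and Powell, 1987) are attractive for this purpose because they can be both coherent and elicitable (Ziegel, 2016). In a GARCH model, the conditional expectile is the current volatility times the expectile of the innovation. Both factors have to be estimated.

Fernandes, Henriques and Mendes (2026) quantify the resulting error. They prove root-$n$ asymptotic normality of a two-step quasi-maximum likelihood (QML) estimator and derive prediction intervals. Their theory fixes the data-generating process, and it requires an identified interior parameter and a finite fourth moment of returns. Estimates from daily data often lie close to where these conditions fail, with a small ARCH coefficient, persistence near one and heavy tails. Pointwise limits say neither how large the error can be there nor whether another estimator would do better.

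This paper determines the smallest error that can be guaranteed. We fix $\tau\neq 1/2$, assume a bounded innovation density, and use a capped relative squared error. Theorem 1 shows that strict stationarity and unit innovation variance suffice for a risk of order $p\log n/n$ in GJR-GARCH models of order $p$. It also shows that this order cannot be improved when $p\le n^\gamma$ for some $\gamma<1$.

Theorem 2 gives the full picture for GARCH(1,1) innovations with a bounded fourth moment. If returns have finite moments of all orders below $2\kappa\le 2$, the minimax risk is of order
$$
\frac{\log\log n+\log\min(1/\kappa,n)}{n}.
$$
Weak identification, boundary parameters, integrated volatility and infinite return variance thus cost only a factor $\log\log n$ in total, as long as $\kappa$ is fixed. The cost rises to $\log n$ as the tail index tends to zero. The fourth moment of the innovations is the exact threshold: under a bound on any lower moment, the rate is $\log n/n$ for every $\kappa$.

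The econometric literature on estimation risk is mostly pointwise. Gao and Song (2008) and Francq and Zakoïan (2015) treat quantile-based measures, and Beutner, Heinemann and Smeekes (2021) justify conditional intervals. Andrews (2001), Hall and Yao (2003) and Francq and Zakoïan (2012) study, respectively, loss of identification, heavy-tailed innovations and the stationarity boundary. Among nonasymptotic results, Wintenberger (2021) obtains logarithmic cumulative regret for ARCH forecasts with bounded conditional variance. Deng, Shen and Chan (2026) bound the forecast risk of nonparametric GARCH estimators under mixing.

The closest results concern finite-state models. Falahatgar et al. (2016) find the prediction rate $\log\log n/n$ for two-state Markov chains. Han, Jana and Wu (2023) and Han, Jiang and Wu (2024) find $\log n/n$ for larger chains and for hidden Markov models. We borrow two of their ideas. One is to combine forecasts over shifted samples, which goes back to Yang and Barron (1999). The other is to prove lower bounds with a process that lingers in an uninformative state. Our weight update is a version of the Prod rule of Cesa-Bianchi, Mansour and Stoltz (2007). The geometry behind the iterated logarithm also makes likelihood ratios diverge in overparametrized ARMA models (Hannan, 1982).

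A bound on cumulative regret gives $\log n/n$ at best. The main work here is to go below that rate uniformly, in a model with unbounded volatility and arbitrarily slow mixing. We show that a pilot estimate can be corrected to the required accuracy with $O(\log\log n+\log(1/\kappa))$ additional bits. The estimator is a device for establishing rates: its constants are large, and we do not propose it for routine use.

Section 2 defines the models and the risk. Section 3 presents the estimator and the results. Section 4 describes the least favorable models, and Section 5 concludes. Appendix A contains the conditions and all proofs.

## 2 Expectiles

Fix $\tau\in(0,1)$ with $\tau\ne1/2$, and let $\psi_\tau(u)=|\tau-\mathbf 1(u<0)|\,u$. The $\tau$-expectile of an integrable variable $\eta$ is the unique $\xi$ such that $E\psi_\tau(\eta-\xi)=0$.

### 2.1 Conditional expectiles

Returns follow the GJR-GARCH model of order $p$,
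$$
y_t=\sigma_t\eta_t,\qquad h_t:=\sigma_t^2=\omega+\sum_{i=1}^p\big\{\alpha_i^+(y_{t-i}^+)^2+\alpha_i^-(y_{t-i}^-)^2+\beta_ih_{t-i}\big\},\tag{1}
$$
where $y^+$ and $y^-$ are the positive and negative parts of $y$. We require $\omega>0$. The other coefficients are nonnegative and may vanish, so unequal orders are included. The target is $c_{n+1}=\sigma_{n+1}\xi$, where $\xi$ is the expectile of $\eta_t$.

Fix $K\ge4$ and let $r\in[2,4]$. The class $\mathcal M_{p,r}$ consists of all strictly stationary causal solutions of (1) whose iid innovations have mean zero, unit variance, a density bounded by $K$, and $E|\eta_t|^r\le K$.

For $\kappa\in[0,1]$, the class $\mathcal G_{\kappa,r}\subset\mathcal M_{1,r}$ consists of the GARCH(1,1) models $h_t=\omega+\alpha y_{t-1}^2+\beta h_{t-1}$ with
$$
E(\beta+\alpha\eta_t^2)^\kappa\le1.\tag{2}
$$
For $\kappa>0$, condition (2) says that returns have finite moments of all orders below $2\kappa$ (Nelson, 1990). For $\kappa=1$ it reads $\alpha+\beta\le1$. For $\kappa=0$ it adds nothing to strict stationarity.

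### 2.2 Estimation risk

The minimax risk over a class $\mathcal P$ is
$$
\mathcal R_n(\mathcal P)=\inf_{\hat c_{n+1}}\ \sup_{P\in\mathcal P}\ E_P\min\left\{\left(\frac{\hat c_{n+1}-c_{n+1}}{\sigma_{n+1}}\right)^2,\,1\right\}.
$$
The infimum runs over all measurable functions of $y_1,\dots,y_n$. Dividing by $\sigma_{n+1}$ removes the unit of measurement. The cap ensures that the lower bounds do not come from rare, enormous errors.

## 3 Estimation of conditional expectiles

After dropping at most three of the oldest observations, write $n=4m$. Let $I_1=\{m+1,\dots,2m\}$ and $I_2=\{2m+1,\dots,n\}$, and put $\chi(x)=\max\{-1,\min(x,1)\}$.

The first step combines variance forecasts. A *list* is a finite family of rules, the $j$th of which computes a log-variance forecast $f_{j,t}$ from $y_1,\dots,y_{t-1}$. A *run* over a block of times starts from weights $w_j=\pi_j$ that sum to one. At time $t$, it takes $\hat f_t$ to be the smallest root $f$ of $\sum_jw_j\chi(f_{j,t}-f)=0$. It then updates
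$$
w_j\leftarrow w_j\big\{1+\epsilon\,\chi(f_{j,t}-\hat f_t)\,g_t\big\},\qquad g_t=\frac{y_t^2-e^{\hat f_t}}{y_t^2+e^{\hat f_t}},\tag{3}
$$
where $\epsilon>0$ depends only on $K$.

For $p\ge2$, we make one run over $I_2$ with uniform weights on a *global list* of $n^{O(p)}$ GARCH filters (Appendix A.2). For $p=1$, we first run the global list over $I_1$ and use the output to build much shorter *local lists* (Appendix A.3). The run over $I_2$ then gives half of its initial weight to the global list and half to the local lists.

For $t\in I_2$, write $\hat f_t=\Phi_t(y_1,\dots,y_{t-1})$. Let $\hat f_{n+1}$ be a median of the numbers $\Phi_t(y_{n+2-t},\dots,y_n)$, $t\in I_2$.

The second step clips the residuals $y_te^{-\hat f_t/2}$, $t\in I_2$, at $\pm B$, where $B^2=n/(p\log n)$. With $\hat\xi$ their sample expectile, the estimator is
$$
\hat c_{n+1}=e^{\hat f_{n+1}/2}\,\hat\xi.\tag{4}
$$

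**Theorem 1 (Models of arbitrary order).**
*(a) For all $p\ge1$ and $n\ge16$, the risk of (4) is at most $Cp\log n/n$ throughout $\mathcal M_{p,2}$, where $C$ depends only on $(K,\tau)$.*

*(b) Let $2\le r<4$ and $0\le\gamma<2/r$. There is $c>0$ such that $\mathcal R_n(\mathcal M_{p,r})\ge cp\log n/n$ for all large $n$ and all $p\le n^\gamma$. The bound already holds over symmetric, covariance-stationary GARCH models. In particular, $\mathcal R_n(\mathcal G_{\kappa,r})$ is of order $\log n/n$ for every $\kappa\in[0,1]$.*

Part (a) places no bound on the coefficients and no moment condition on returns. Part (b) shows that each lag costs a full logarithm. The next result shows how much of that logarithm a fourth innovation moment removes. Put
$$
\ell_n(\kappa)=\log\log n+\log\min(1/\kappa,n),\qquad 1/0=\infty .
$$

**Theorem 2 (Exact rate for GARCH(1,1)).** *There are $c,C,n_0>0$, depending only on $(K,\tau)$, such that for all $n\ge n_0$ and all $\kappa\in[0,1]$,*
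$$
c\,\frac{\ell_n(\kappa)}{n}\le\mathcal R_n(\mathcal G_{\kappa,4})\le C\,\frac{\ell_n(\kappa)}{n}.
$$
*The estimator (4) with $p=1$, which does not depend on $\kappa$, attains the upper bound. The lower bound holds even if the innovations are known to be standard Gaussian.*

There is no conflict with pointwise asymptotic normality, because the least favorable parameters move with $n$. The result does limit what prediction intervals can deliver at a given sample size.

**Corollary 1 (Uniform prediction intervals).** *Fix $\kappa\in(0,1]$ and $\vartheta\in(0,1)$, and let $\Delta_n=(\log\log n/n)^{1/2}$. There are $c,C,C'>0$ such that the following holds for all large $n$.*

*(a) In every model in $\mathcal G_{\kappa,4}$, with probability at least $1-\vartheta$, the interval $\hat c_{n+1}\pm Ce^{\hat f_{n+1}/2}\Delta_n$ contains $c_{n+1}$ and has length at most $C'\sigma_{n+1}\Delta_n$.*

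*(b) Suppose that an interval has coverage at least $1-\vartheta$ in all Gaussian GARCH(1,1) models with $\alpha+\beta<1$. Then in one of these models its length exceeds $c\,\sigma_{n+1}\Delta_n$ with probability at least $(1-\vartheta)/2$.*

Coverage here is uniform in the model and averaged over the forecast state. In Fernandes, Henriques and Mendes (2026), it is conditional on recent innovations and pointwise in the model.

## 4 Least favorable models

Three different mechanisms produce the lower bounds.

The first is unknown memory. Volatility filters whose half-lives differ by a factor of four give visibly different forecasts, and a sample of size $n$ accommodates about $\log n$ such filters. When the ARCH effect is weak, choosing among them costs $\log\log n$.

The second is a hidden volatility floor. With a small tail index, log-variance behaves for long periods like a random walk far above $\log\omega$. Returns then say almost nothing about $\omega$. When volatility finally falls, the forecaster must locate the floor within a range of length about $1/\kappa$, which costs $\log(1/\kappa)$. These models have Gaussian innovations, a small $\alpha$, and $\alpha+\beta$ slightly above one.

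The third is a rare shock. Without a fourth moment, a single innovation can be large enough to activate ARCH coefficients that were invisible before it. Each coefficient must then be learned while the shock dies out. This construction lets the innovation law vary with $n$, so it makes no claim about a fixed law such as Student's $t_4$.

## 5 Conclusion

For the classes and the loss studied here, the worst-case estimation risk in conditional expectiles exceeds the parametric rate by a factor that we determine up to constants. In GARCH(1,1) models with a bounded fourth innovation moment, that factor depends on the sample size and the tail index of returns.

Two questions remain open. The first is whether Theorem 2 extends to asymmetric and higher-order models, for which we have only the upper bound of Theorem 1 when $r=4$. The second is whether a practical estimator, such as penalized QML, attains these rates.

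## A Technical Appendix

### A.1 Conditions and notation

**Assumption A1 (Innovations).** The $\eta_t$ are iid with $E\eta_t=0$, $E\eta_t^2=1$, $E|\eta_t|^r\le K$ and a density bounded by $K$.

**Assumption A2 (Stationary causal solution).** The process $(h_t,\eta_t)$ is strictly stationary and solves (1). Each $h_t$ is finite and measurable with respect to $\mathcal F_{t-1}=\sigma(\eta_u:u<t)$.

Positive constants $c,C$ depend only on $K$, $\tau$ and the quantities fixed in the statement being proved. They do not depend on $\kappa$, except in Corollary 1. We write $x\lesssim y$ for $x\le Cy$. We take $n$ large throughout, since the upper bounds are trivial for bounded $n$.

Define $s>0$ by $E\{(\eta_t^2-s)/(\eta_t^2+s)\}=0$. Jensen's inequality gives $s\le1$, and $1/2=E\{s/(\eta_t^2+s)\}\le\pi K\sqrt s$ gives $s\ge c$. The two steps estimate
$$
f_t=\log(sh_t)\quad\text{and}\quad\xi'=\xi/\sqrt s,\qquad\text{so that}\quad c_{n+1}=e^{f_{n+1}/2}\xi'.
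$$
Let $g(x)=E\tanh[\{x+\log(\eta_t^2/s)\}/2]$. Then $E(g_t\mid\mathcal F_{t-1})=g(f_t-\hat f_t)$. The function $g$ is increasing and vanishes at zero. Because $P\{1/(8K)\le|\eta_t|\le2\}\ge1/2$, its derivative is bounded below on $[-1,1]$. Hence, for some $c_0=c_0(K)\in(0,1]$,
$$
|g(x)|\le|\chi(x)|,\qquad \chi(x)g(x)\ge c_0\chi(x)^2.\tag{A.1}
$$
We set $\epsilon=c_0/12$ in (3). Note that $|\chi(x-y)|$ is a metric.

The lower bounds use the following consequence of data processing for the Kullback–Leibler divergence. For any event $E$,
$$
\mathrm{KL}(P\|Q)\ge P(E)\log\{1/Q(E)\}-\log2.\tag{A.2}
$$

### A.2 Auxiliary results

**Lemma 1 (Aggregation).** *For any run, let $e_t=\chi(f_t-\hat f_t)$. There is $Z\ge0$ with $P(Z>x)\le e^{-x}$ such that*
$$
\sum_te_t^2\lesssim Z+\min_j\Big\{\log(1/\pi_j)+\sum_t\chi(f_{j,t}-f_t)^2\Big\}.
$$

*Proof.* Put $d_{j,t}=\chi(f_{j,t}-\hat f_t)$, $b_{j,t}=\chi(f_{j,t}-f_t)$ and $\bar g_t=g(f_t-\hat f_t)$. By the choice of $\hat f_t$, the weights always sum to one. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
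$$
\epsilon\sum_td_{j,t}g_t-\epsilon^2\sum_td_{j,t}^2\le\log(1/\pi_j).
$$
By Hoeffding's lemma, the variable
$$
\sum_j\pi_j\exp\sum_t\{\epsilon d_{j,t}(\bar g_t-g_t)-\epsilon^2d_{j,t}^2/2\}
$$
has mean at most one. Let $Z$ be the positive part of its logarithm. Then, for every $j$,
$$
\epsilon\sum_td_{j,t}\bar g_t-\tfrac32\epsilon^2\sum_td_{j,t}^2\le2\log(1/\pi_j)+Z.
$$
We have $|d_{j,t}-e_t|\le2|b_{j,t}|$. Thus $d_{j,t}^2\le2e_t^2+8b_{j,t}^2$, and (A.1) gives $d_{j,t}\bar g_t\ge c_0e_t^2/2-2b_{j,t}^2/c_0$. The claim follows because $c_0/2-3\epsilon=c_0/4$. ∎

**Lemma 2 (Second step).** *Let $\mathcal E=\sum_{t\in I_2}e_t^2$. Then*
$$
E\chi(\hat f_{n+1}-f_{n+1})^2+E(\hat\xi-\xi')^2\lesssim\frac{1+E\mathcal E}{n}+\frac{B^2E\mathcal E^2}{n^2}+B^{2-2r},
$$
*and the risk of (4) obeys the same bound.*

*Proof.* By stationarity, $\Phi_t(y_{n+2-t},\dots,y_n)-f_{n+1}$ has the law of $\hat f_t-f_t$. At least half of these forecasts are as far from $f_{n+1}$ as their median. The first term is therefore at most $E\mathcal E/m$.

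Let $z_t$ be the clipped residual and $\eta_t'=\eta_t/\sqrt s$. The unclipped residual is $\eta_t'e^{(f_t-\hat f_t)/2}$, so
$$
|z_t-\eta'_t|\le(|\eta'_t|-B)^++|\eta'_te_t|+2Be_t^2.
$$
The slopes of $\psi_\tau$ are $\tau$ and $1-\tau$. Hence
$$
|\hat\xi-\xi'|\lesssim\frac1n\Big|\sum_{I_2}\psi_\tau(\eta_t'-\xi')\Big|+\frac1n\sum_{I_2}|z_t-\eta'_t|.
$$
The first average has second moment $\lesssim1/n$. The average of $(|\eta_t'|-B)^+$ has mean $\lesssim B^{1-r}$ and variance $\lesssim1/n$. Since $e_t$ is predictable, the average of $|\eta_t'e_t|$ has second moment $\lesssim E\mathcal E/n$. The last term contributes $B^2E\mathcal E^2/n^2$.

Finally, $(\hat c_{n+1}-c_{n+1})/\sigma_{n+1}=\sqrt s\,\{e^{(\hat f_{n+1}-f_{n+1})/2}\hat\xi-\xi'\}$ and $|\xi'|\lesssim1$. So the capped loss is $\lesssim\chi(\hat f_{n+1}-f_{n+1})^2+(\hat\xi-\xi')^2$. ∎

We now define the global list. We may assume $p\le m$, since Theorem 1(a) is otherwise trivial. A *code word* is a triple of integers $(u,v,i)$ with $0\le u,v\le n$ and $|i|\le n^4$. Its value at time $t$ is $e^{i/n^3}y_u^2/y_v^2$ if $\max(u,v)<t$, and zero otherwise. In this definition only, $y_0^2$ means $1$.

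A member of the list assigns a code word to each of the $3p+1$ coefficients and to each of the initial values $h_1,\dots,h_p$. To forecast at time $t$, it evaluates its code words at time $t$ and runs recursion (1) from $p+1$ to $t$. Here and below, a nonpositive variance forecast is replaced by one. The list has $n^{O(p)}$ members.

**Lemma 3 (Global list).** *With probability at least $1-Cne^{-n/8}$, some member satisfies $\sum_{t=m+1}^n\chi(f_{j,t}-f_t)^2\le3p+2$.*

*Proof.* With the stated probability, $|\log\eta_t^2|\le n/4$ for all $1\le t\le n$. The process $sh_t$ solves (1) with coefficients $(s\omega,s\alpha_i^\pm,\beta_i)$. Its initial values have code words that are accurate to a factor $e^{\pm1/n^3}$.

For each coefficient, let $t^*$ be the first time in $(p,n]$ at which its term in (1) exceeds $n^{-3}h_t$. If there is no such time, use a code word with $u=n$, whose value is always zero. Otherwise the coefficient is within a factor $n^3e^{n/2}/s\le e^n$ of $y_{t^*}^2/y_{t^*-i}^2$, or of $y_{t^*}^2$ for the intercept. It therefore has a code word that is accurate to a factor $e^{\pm1/n^3}$ at all times $t>t^*$.

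Suppose that $t$ is none of the at most $3p+1$ times $t^*$. Each coefficient is then either accurately coded, or coded as zero and responsible for at most a fraction $n^{-3}$ of the variance at every time up to $t$. Induction along the recursion gives $|f_{j,t}-f_t|\lesssim n\cdot pn^{-3}\le1/n$. ∎

*Proof of Theorem 1(a).* Lemmas 1 and 3, together with $\mathcal E\le n$, give $E\mathcal E^2\lesssim(p\log n)^2$. Apply Lemma 2 with $r=2$. ∎

### A.3 Local lists and the upper bound in Theorem 2

There is one local list for each power of two $L\in[\log n,2n]$. These lists share their half of the initial weight equally, and weights are uniform within each list. Let $J$ be an absolute constant, fixed at the end of Section A.5, and define
$$
\mathbb F=\{j2^i:\ i,j\in\mathbb Z,\ |j|\le L^J,\ |i|\le2L^4\}.
$$
Rounding a number $|x|\le e^{L^4}$ toward zero into $\mathbb F$ changes it by at most $2L^{-J}|x|+e^{-L^4}$.

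*Pilots.* Put
$$
X_t(\beta')=(1-\beta')\sum_{j=1}^{t-1}\beta'^{\,j-1}y_{t-j}^2,\qquad \mathbb G=\{e^{i/n^3}:i\in\mathbb Z,\ |i|\le n^3L^4\}.
$$
The *net* consists of the triples $(a,b,\beta')$ such that $a/y_m^2$ and $b$ lie in $\mathbb G\cap(0,n]$, and either $\beta'=0$ or $\beta'/(1-\beta')\in\mathbb G$. The points with $\beta'=0$ form one *cell*. The other cells group $\log\{\beta'/(1-\beta')\}$ into consecutive intervals of length $L^{-6}$. The pilot $(\hat a,\hat b,\hat\beta)$ of a cell minimizes over that cell
$$
\sum_{t\in I_1}\chi\big[\log\{a+bX_t(\beta')\}-\hat f_t\big]^2 .
$$

*Forecasts of the first kind.* For each cell and each $x_1,x_2,x_3\in\mathbb F$, let $b=\hat b+x_1$ and $\beta'=\hat\beta+x_2$. The list contains the three variance forecasts
$$
a+y_m^2x_3+bX_t(\beta'),\qquad a\in\big\{0,\ \hat a,\ \hat a+\hat bX_m(\hat\beta)-bX_m(\beta')\big\}.\tag{A.3}
$$

*Forecasts of the second kind.* Let $Y=m^{-1}\sum_{t=1}^my_t^2$, and let $\log\bar v$ be a median of $\hat f_t$ over $I_1$. For each $x_0,\dots,x_4\in\mathbb F$, the list contains
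$$
\bar v(1+x_0)\Big[1+x_1(1-x_4)^{t-1}+\sum_{j=1}^{t-1}(1-x_4)^{j-1}\big\{x_2+x_3(y_{t-j}^2/Y-1)\big\}\Big].\tag{A.4}
$$
The list has $L^{O(J)}$ members, so each of them has $\log(1/\pi_j)\lesssim\log L$.

**Proposition 1 (Local approximation).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that the model is in $\mathcal G_{\kappa,4}$ and that $\max(\log n,1/\kappa)\le L\le n^{\varepsilon_0}$. With probability at least $1-C/L$, the list indexed by $L$ contains a forecast $v_t$ with $\sum_{I_2}\chi(\log v_t-f_t)^2\le1$.*

*Proof of the upper bound in Theorem 2.* If $1/\kappa>n^{\varepsilon_0}/2$, then $\ell_n(\kappa)\gtrsim\log n$ and Theorem 1(a) applies. Otherwise take the smallest admissible $L$, for which $\log L\lesssim\ell_n(\kappa)$. By Lemma 1, $\mathcal E\lesssim Z+\log L$ on the event in Proposition 1, and $\mathcal E\lesssim Z+\log n$ on the event in Lemma 3. Since $L\ge\log n$, we get $E\mathcal E\lesssim\log L$ and $E\mathcal E^2\lesssim\log n\log L$. Apply Lemma 2 with $r=4$. ∎

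### A.4 Uniform bounds for the stationary process

For a GARCH(1,1) model, write
$$
k=1-\beta,\quad\rho=\alpha+\beta,\quad\varphi=1-\rho,\quad\lambda=|\varphi|+\alpha^2,
$$
$$
A_t=\beta+\alpha\eta_t^2,\quad W_t=\omega/h_t,\quad q_t=h_{t-1}/h_t .
$$
Stationarity forces $k>0$. The recursion reads $h_{t+1}/h_t=W_t+A_t$.

**Lemma 4.** *In $\mathcal G_{\kappa,4}$ with $\kappa>0$:*

*(i) $\alpha\lesssim k$, $\ -\varphi\lesssim\alpha^2$ and $k^2\lesssim\lambda\lesssim k$.*

*(ii) $EA_t^{\kappa/2}\le1-c\kappa^2\lambda$, $\ E\log A_t\le-c\kappa\lambda$ and $E(h_t/\omega)^{\kappa/2}\lesssim1/(\kappa^2\lambda)$.*

*(iii) $\|W_t-\varphi\|_2\lesssim\alpha\sqrt\lambda$ and $\|W_t\|_2\lesssim\lambda$.*

*(iv) $\big\|\max_{1\le i\le j}|\chi(\log(h_{t+i}/h_t))|\big\|_2\lesssim\alpha(\sqrt j+j\sqrt\lambda)$.*

*(v) $P(q_t>x)\lesssim x^{-1/2}$.*

*Proof.* (i) Condition (2) gives $E\log A_t\le0$, and the density bound gives $E\log\eta_t^2\ge-C$. Hence $\alpha\lesssim1$. If $\beta<1/2$, the first two claims follow, because $\varphi<0$ then forces $\alpha>1/2$. If $\beta\ge1/2$, they follow from $E\log A_t\ge-2k+c\alpha$ and $E\log A_t\ge\log\rho-2K\alpha^2$. The last claim follows from $k=\varphi+\alpha$.

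(ii) The map $x\mapsto(\beta+\alpha x)^{\kappa/2}$ has derivative $\gtrsim\kappa\alpha$ on $[0,4]$. With the density bound, this gives $\operatorname{Var}(A_t^{\kappa/2})\gtrsim\kappa^2\alpha^2$. By (2), $(EA_t^{\kappa/2})^2\le1-c\kappa^2\alpha^2$. Also $EA_t^{\kappa/2}\le\rho^{\kappa/2}\le1-\kappa\varphi/2$. Together with (i), these prove the first claim. The second follows by Jensen's inequality. The third follows from $h_t=\omega\sum_{j\ge0}A_{t-1}\cdots A_{t-j}$.

(iii) Put $G=W_t-\varphi$ and $R=h_{t+1}/h_t=1+G+\alpha(\eta_t^2-1)$. Suppose first that $\beta\ge1/2$. Then $R\ge1/2$ and $1/2\le1+G\le C$, so
$$
E(1/R\mid\mathcal F_{t-1})\le1/(1+G)+8K\alpha^2.
$$
Stationarity gives $E(W_t/R)=EW_t$. Therefore
$$
\rho\,E\frac{G^2}{1+G}+\varphi\,EG=E\frac{W_tG}{1+G}\le8K\alpha^2EW_t .
$$
Stationarity also gives $EG\ge E\log R=0$, so $\varphi EG\ge-C\alpha^2\|G\|_2$. It follows that $\|G\|_2^2\lesssim\alpha^2(\lambda+\|G\|_2)$, which yields $\|G\|_2\lesssim\alpha\sqrt\lambda$.

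If $\beta<1/2$, then $\lambda\gtrsim1$. For $\alpha\sqrt K>1/4$, use $|G|\le C$. Otherwise $\|A_t\|_2\le3/4$ and $\|h_t\|_2\le4\omega$. The identity $G=\alpha-k\alpha h_t^{-1}\sum_{j\ge0}\beta^jy_{t-1-j}^2$ then gives $\|G\|_2\lesssim\alpha$. The bound on $W_t$ follows in all cases.

(iv) If $\beta\ge1/2$, the conditional variance of $\log R$ is $\lesssim\alpha^2$, and its conditional mean is $\lesssim|G|+\alpha^2$ in absolute value. Use (iii) and Doob's inequality. If $\beta<1/2$, use $|\chi(\log R)|\le2|R-1|$, $\|R-1\|_2\lesssim\alpha$ and the triangle inequality.

(v) If $\beta\ge1/2$, then $q_t\le2$. If $\alpha\ge1/4$, then $q_t\le4/\eta_{t-1}^2$. Otherwise $q_t\le h_{t-1}/\omega$, which has mean at most 4. ∎

### A.5 Proof of Proposition 1

By Jensen's inequality we may take $\kappa=1/L$. We write $x\preceq y$ if $x\le L^\nu y$ for an absolute constant $\nu$ that does not depend on $J$. Since $L\ge\log n$ is large, this notation absorbs constants. We choose $\varepsilon_0$ so small that each of the finitely many powers $L^\nu$ below is at most $n^{1/10}$. "Whp" means with probability at least $1-C/L$, and we intersect only a bounded number of such events.

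It suffices to find a forecast whose relative error $u_t=v_t/(sh_t)-1$ satisfies $\sum_{I_2}u_t^2\le1/4$. Step 1 treats nearly constant volatility. For all other models, Step 2 splits the error into three components. Steps 3 to 5 bound each component of the pilot's error, and Step 6 shrinks them.

*Step 1: the case $k\le L^5/n$ or $\alpha\le n^{-3}$.*

By Lemma 4(iv), whp $\max_{1\le t\le n}|h_t/h_1-1|\preceq n^{-1/2}$. By Lemmas 1 and 3, whp $\sum_{I_1}e_t^2\preceq1$. Hence $|sh_1/\bar v-1|\preceq n^{-1/2}$.

If $\alpha\le n^{-3}$, the first bound improves to $\preceq n^{-2}$. Take (A.4) with $x_1=x_2=x_3=0$ and with $x_0$ the rounded value of $sh_1/\bar v-1$.

If $k\le L^5/n$, write $y_t^2/h_1-1=(\eta_t^2-1)+(h_t/h_1-1)\eta_t^2$. By the inequalities of Kolmogorov and Markov, whp the partial sums of this sequence up to time $n$ are $\preceq\sqrt n$. So $|Y/h_1-1|\preceq n^{-1/2}$, and the partial sums of $y_t^2/Y-1$ are $\preceq\sqrt n$. Expression (A.4) equals $sh_t$ exactly at
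$$
x_0=sY/\bar v-1,\quad x_1=h_1/Y-1,\quad x_2=\omega/Y-\varphi,\quad x_3=\alpha,\quad x_4=k.
$$
By Lemma 4(i) and (iii), whp their absolute values are $\preceq n^{-1/2},\ n^{-1/2},\ n^{-3/2},\ n^{-1},\ n^{-1}$, respectively. Summation by parts bounds the corresponding partial derivatives of (A.4), divided by $\bar v$. They are $\preceq1,\ 1,\ n,\ \sqrt n,\ \sqrt n$, also at points closer to zero. Rounding into $\mathbb F$ therefore gives $|u_t|\preceq L^{-J}n^{-1/2}+ne^{-L^4}$. In both cases, a large $J$ suffices.

*Step 2: decomposition of the error.*

From now on, $k>L^5/n$ and $\alpha>n^{-3}$. Put $\Lambda=\min(1/\lambda,n)$, so that $\Lambda\gtrsim1/k$. Define
$$
\mathcal B=\{\beta':|\beta'-\beta|\le L^{-5}\beta k\}\ \text{ if }\beta/k\ge e^{-L^4},\qquad\mathcal B=[0,\beta]\ \text{ otherwise}.
$$
For $\beta'\in\mathcal B$, let $k'=1-\beta'$ and $\delta=k'/k-1$. Then $|\delta|\le\min(2\beta,1/10)$. Also $\beta'^{\,j}\lesssim\beta^j$ for $j\le j_0:=\lceil L^5/(8k)\rceil<m$.

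Apply Markov's inequality of order $\kappa/2$, using Lemma 4(ii) and $\lambda\gtrsim n^{-2}$. Whp, for all $m\le t\le n$,
$$
h_t\le\omega e^{L^3},\qquad\sum_{j>j_0}(1-k/2)^{j-1}(h_t+h_{t-j}+y_{t-j}^2)\le\omega e^{-L^4}.\tag{A.5}
$$
Also, whp $L^{-2}\le\eta_m^2\le L$. We write $o_*$ for any term bounded by $e^{-L^4}$ times a fixed power of $e^{L^3}$.

Let $N_t(\beta')=k'\sum_{j\ge1}\beta'^{\,j-1}(h_t-h_{t-j})$. Substituting $\alpha y_{t-1}^2=h_t-\beta h_{t-1}-\omega$ gives
$$
\frac{\alpha}{k}\,k'\sum_{j\ge1}\beta'^{\,j-1}y_{t-j}^2=h_t-\frac\omega k+\delta N_t(\beta').
$$
So a forecast $v_t=a+bX_t(\beta')$ with $|b|\le n$ has, for $m\le t\le n$, the error
$$
u_t=\frac{d_0+d_1h_t+d_2N_t(\beta')}{h_t}+o_*,\tag{A.6}
$$
where
$$
d_1=\frac{bk}{s\alpha}-1,\qquad d_2=(1+d_1)\delta,\qquad d_0=\frac as-(1+d_1)\frac\omega k .
$$

To bound $N_t$, define
$$
\bar N_t=\sup_{\beta'\in\mathcal B}\frac{|N_t(\beta')|}{h_t},\qquad U_t=k\sum_{j=1}^{j_0}|\chi(\log(h_t/h_{t-j}))|.
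$$
We have $\beta^{j-1}h_{t-j}\le h_{t-1}$ and $|1-x|\le\max(1,x)|\chi(\log x)|$. Hence
$$
\bar N_t\lesssim\max(1,q_t)U_t+o_*,\qquad \beta q_t\le1,\qquad U_t\preceq1.\tag{A.7}
$$
Lemma 4(iv) gives $\|U_t\|_2\preceq\alpha/\sqrt k$. With Lemma 4(v), whp
$$
\sum_{I_1\cup I_2}U_t^2\preceq n\alpha^2/k,\qquad\bar N_m\preceq\alpha/\sqrt k.\tag{A.8}
$$

Take the net point nearest to $(s\omega/k,\ s\alpha/k,\ \beta)$, with $\beta'=0$ if $\beta/k<e^{-L^4}$. Its relative error is $O(n^{-2})$, and its cell has all its values of $\beta'$ in $\mathcal B$. Hats refer from now on to the pilot of this cell. Since $\sum_{I_1}e_t^2\preceq1$ whp, the triangle inequality gives
$$
\sum_{I_1}\min(\hat u_t^2,1)\preceq1.\tag{A.9}
$$

*Step 3: the coefficients $d_1$ and $d_2$.*

We show that whp
$$
n\alpha^2\big(\hat d_1^{\,2}\Lambda+\hat d_2^{\,2}/k\big)\preceq1.\tag{A.10}
$$
Fix a net point with $\beta'\in\mathcal B$, and let $w_t=d_0+d_1h_t+d_2N_t(\beta')$. Here $d_0$ is $\mathcal F_m$-measurable, while $d_1$ and $d_2$ are deterministic. Let $T$ be an integer with $2\le T\le\max(2,1/\lambda)$. We have
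$$
h_{t+1}=\omega+\rho h_t+\alpha h_t(\eta_t^2-1),\qquad N_{t+1}=\beta'N_t+h_{t+1}-h_t.
$$
For $t>m+T$, these recursions give
$$
M_t:=w_t-E(w_t\mid\mathcal F_{t-T-1})=\alpha\sum_{j=0}^{T-1}z_jh_{t-1-j}(\eta_{t-1-j}^2-1),\qquad z_j=d_1\rho^j+d_2\mu_j,
$$
where $\mu_0=1$ and
$$
\mu_{j+1}=\beta'\mu_j-\varphi\rho^j=\rho\mu_j-k'\beta'^{\,j}.\tag{A.11}
$$
Put $Q=\alpha^2\sum_{j<T}z_j^2$.

Call a time $t$ *regular* if $W_t\le L\lambda$ and, in case $\rho<1/2$, also $h_t\le L\omega$. By Markov's inequality, whp three quarters of the times in $I_1$ are regular.

Suppose that $t-T$ is regular, put $h=h_{t-T}$, and condition on $\mathcal F_{t-T-1}$. Each of $h_{t-T},\dots,h_t$ has $L^2$ norm $\lesssim h+\omega T\preceq h$, because $EA_t^2\le1+C\alpha^2$. Each has mean $\gtrsim h$ if $\rho\ge1/2$, and mean at least $\omega\ge h/L$ otherwise.

Burkholder's (1973) inequality states that a martingale with differences $\zeta_j$ satisfies $\|\sum\zeta_j\|_{3/2}\gtrsim\|(\sum\zeta_j^2)^{1/2}\|_{3/2}$. By Jensen's inequality, the right-hand side is at least $\{\sum(E|\zeta_j|)^2\}^{1/2}$. Since $E|\eta_t^2-1|\gtrsim1$, we obtain
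$$
\|M_t\|_2\preceq h\sqrt Q\preceq\|M_t\|_{3/2}.
$$
Both $|Ew_t|$ and $\|M_t\|_{3/2}/2$ are at most $\|w_t\|_{3/2}$. Thus $\|w_t\|_2\preceq\|w_t\|_{3/2}$ and $h\sqrt Q\preceq\|w_t\|_{3/2}$. If $Q>0$, Hölder's inequality gives
$$
P(|w_t|\ge\|w_t\|_{3/2}/2)\gtrsim(\|w_t\|_{3/2}/\|w_t\|_2)^6\succeq1.
$$
Now apply Markov's inequality to $h_t$. For an absolute $\nu$ that does not depend on $T$,
$$
P\big(|w_t|/h_t\ge L^{-\nu}\sqrt Q\ \big|\ \mathcal F_{t-T-1}\big)\ge L^{-\nu}\quad\text{whenever $t-T$ is regular.}
$$

Choose $T=\max\{2,\lfloor\min(1/\lambda,nL^{-\nu-3})\rfloor\}$, so that $T\succeq\Lambda$. Let $\mathbf 1_t$ be the indicator of the last event, which is $\mathcal F_{t-1}$-measurable, and let $p_t$ be its conditional probability. Along each residue class modulo $T$, the variable $\exp\sum(p_t/2-\mathbf 1_t)$ has mean at most one. By convexity, so does $\exp\{T^{-1}\sum(p_t/2-\mathbf 1_t)\}$, where the sum now runs over $m+T<t\le2m$.

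Outside an event of probability $e^{-L^2}$, we thus have $\sum\mathbf 1_t\ge\sum p_t/2-TL^2$. When three quarters of $I_1$ is regular, this gives
$$
\sum_{I_1}\min(w_t^2/h_t^2,1)\succeq n\min(Q,1).
$$
The net has $n^{O(1)}$ points, so whp the inequality holds for all those with $\beta'\in\mathcal B$. With (A.9), the pilot has $Q\preceq1/n$.

It remains to bound $Q$ from below. Let $T'=\max\{1,\lfloor\min(T/2,1/(8k))\rfloor\}\succeq1/k$. The second recursion in (A.11) gives, for $j<T'$,
$$
|\rho^{T'}z_j-z_{j+T'}|=|d_2|\,k'\sum_{i<T'}\rho^{T'-1-i}\beta'^{\,j+i}\gtrsim|d_2|\,kT'.
$$
Since $\rho^T\lesssim1$, squaring and summing yields $Q\gtrsim\alpha^2d_2^2k^2T'^3\succeq\alpha^2d_2^2/k$. The first recursion and Young's convolution inequality give $\sum_{j<T}\mu_j^2\lesssim1/k$. Also $\sum_{j<T}\rho^{2j}\gtrsim T$. Hence $\alpha^2d_1^2T\lesssim Q+\alpha^2d_2^2/k\preceq Q$, which proves (A.10).

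*Step 4: the intercept.*

The intercept may be nearly collinear with the other components, so we change coordinates. If $\varphi<\alpha^2$ and $n\alpha^2>L^{-4}$, put $\iota=0$ and $\bar h=\omega/\lambda$. Otherwise put $\iota=1$ and $\bar h=h_m$. Rewrite (A.6) as
$$
u_t=\frac{d_*}{h_t}+d_1\Big(1-\frac{\iota h_m}{h_t}\Big)+d_2\frac{N_t-\iota N_m}{h_t}+o_*,\qquad d_*=d_0+\iota(d_1h_m+d_2N_m).\tag{A.12}
$$
Call the model *exceptional* if $\iota=0$ and $n\alpha^2<L^6$. We claim that whp
$$
\sum_{I_1\cup I_2}(\bar h/h_t)^2\preceq n,\qquad\sum_{I_1\cup I_2}(1-\iota h_m/h_t)^2\preceq n\alpha^2\Lambda,\tag{A.13}
$$
and that, unless the model is exceptional, whp
$$
\#\{t\in I_1:h_t\preceq\bar h\}\succeq n.\tag{A.14}
$$

Let $\iota=1$. The first bound in (A.13) follows from the second, because $\alpha^2\Lambda\le1$. There are two cases.

- Suppose $\varphi\ge\alpha^2$ and $n\lambda>L^{-4}$. Then $Eh_t\le2\omega/\lambda$ and $\Lambda\succeq1/\lambda$. Whp $\lambda/L\le W_m\le L\lambda$, and half of the times in $I_1$ have $h_t\le L\omega/\lambda$. Both claims follow from $1-h_m/h_t=(W_m-W_t)/W_m$ and Lemma 4(iii).
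- Otherwise $n\lambda\lesssim L^{-4}$ and $\Lambda=n$. By Lemma 4(iv), whp $|\log(h_t/h_m)|\le L\alpha\sqrt n<1$ on $I_1\cup I_2$. Both claims follow.

Let $\iota=0$. Then $\lambda\lesssim\alpha^2$ and $\alpha^2\Lambda\succeq1$, so (A.13) follows from Lemma 4(iii).

For (A.14), assume $n\alpha^2\ge L^6$. Either $\beta\ge1/2$ or $\alpha\gtrsim1$. In both cases, $\log(W_t+A_t)$ has conditional variance $\lesssim\alpha^2$ and conditional mean at most
$$
E\log A_t+E\{\log(1+W_t/A_t)\mid\mathcal F_{t-1}\}\le-c\lambda/L+C\big(W_t+\sqrt{\lambda W_t}\big).
$$
For $\alpha\gtrsim1$, we used $E\log(1+x/\eta_t^2)\le2\pi K\sqrt x$. The sum of $\log(W_t+A_t)$ over $I_1$ is $\log(h_{2m+1}/h_{m+1})\ge-L^3$. By Chebyshev's inequality, whp
$$
C\sum_{I_1}\big(W_t+\sqrt{\lambda W_t}\big)\ge cm\lambda/L-L^3-L\alpha\sqrt n\gtrsim n\lambda/L.
$$
Times with $W_t<\lambda/L^3$ contribute only $O(n\lambda L^{-3/2})$. Whp the squares of the summands add up to $\preceq n\lambda^2$. By Cauchy–Schwarz, the number of times with $W_t\ge\lambda/L^3$ is $\succeq n$. This proves (A.14).

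Now assume that the model is not exceptional. By Lemma 4(v), whp there are $\succeq n$ times in $I_1$ with both $h_t\preceq\bar h$ and $q_t\preceq1$. Over these times, the pilot's last three terms in (A.12) have sum of squares $\preceq1$, by (A.7), (A.8), (A.10) and (A.13). It then follows from (A.9) that
$$
|\hat d_*|\preceq\bar h/\sqrt n.\tag{A.15}
$$

*Step 5: sudden falls in volatility.*

Put $\Gamma=(1+|\hat d_1|)|\hat\delta|\le|\hat d_2|+|\hat d_1|$. By (A.10), $\Gamma^2n\alpha^2/k\preceq1$. We show that whp
$$
\Gamma^2\sum_{I_2}\bar N_t^2\preceq1.\tag{A.16}
$$
If $\beta\ge1/2$, then $q_t\le2$, and (A.7) and (A.8) suffice. If $|\hat d_1|>1/2$, then $\Gamma\lesssim\beta|\hat d_1|$. So $\Gamma\bar N_t\lesssim|\hat d_1|U_t+o_*$, and (A.8) and (A.10) suffice. If $\beta=0$, then $\Gamma=0$.

There remains the case $0<\beta<1/2$ and $|\hat d_1|\le1/2$. Here the model is not exceptional, and $\Gamma\lesssim|\hat d_2|\lesssim\beta$. The second moment of $q_t$ need not be uniformly bounded, so we compare the two blocks directly.

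By (A.9), (A.12), (A.15) and the bounds already used, $\sum_{I_1}\min\{(\hat d_2N_t(\hat\beta)/h_t)^2,1\}\preceq1$. If $q_t>4$, then $|N_t|/h_t\ge k'q_t-1\gtrsim q_t$. Since $|\hat d_2|q_t\lesssim1$, it follows that
$$
\Gamma^2\sum_{I_1}q_t^2\,\mathbf 1(q_t>4)\preceq1.\tag{A.17}
$$
Define
$$
h_t^\circ=\omega\sum_{0\le j<L^5}A_{t-1}\cdots A_{t-j},\qquad q_t^\circ=(\omega/h_{t-1}^\circ+A_{t-1})^{-1}.
$$
Since $\lambda\gtrsim1$, Lemma 4(ii) gives $E\{(h_t-h_t^\circ)/\omega\}^{\kappa/2}\lesssim L^2e^{-cL^3}$. So whp $q_t^\circ\le q_t\le2q_t^\circ$ on $I_1\cup I_2$.

The variables $\zeta_t=(\beta q_t^\circ)^2\,\mathbf 1(q_t^\circ>4)$ lie in $[0,1]$ and form a stationary $L^5$-dependent sequence. Let $\mu=mE\zeta_t$. Whp $\sum_{I_2}\zeta_t\le L\mu$. If $\mu\ge L^7$, Chebyshev's inequality gives whp $\sum_{I_1}\zeta_t\ge\mu/2$. Whatever the value of $\mu$, we get whp
$$
\beta^2\sum_{I_2}q_t^2\,\mathbf 1(q_t>8)\preceq1+\beta^2\sum_{I_1}q_t^2\,\mathbf 1(q_t>4).
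$$
Multiply by $\Gamma^2/\beta^2\lesssim1$ and use (A.17). Since $\bar N_t\preceq U_t+q_t\mathbf 1(q_t>8)+o_*$, this proves (A.16).

*Step 6: correction of the pilot.*

In (A.3), let $x_1$ and $x_2$ be the rounded values of $s\alpha/k-\hat b$ and $\beta-\hat\beta$. Then $\beta'\in\mathcal B$, $0<b\le n$, and
$$
|d_1|\le2L^{-J}|\hat d_1|+o_*,\qquad|d_2|\le2L^{-J}\Gamma+o_*.
$$
With $x_3=0$, one of the three choices of $a$ gives $|d_*|\preceq\bar h/\sqrt n$:

- If $\iota=1$, then $d_*=h_m(u_m+o_*)$. The third choice leaves the pilot's forecast at time $m$ unchanged, so (A.15) applies.
- If $\iota=0$ and the model is not exceptional, take $a=\hat a$. Then $d_*-\hat d_*=(\hat d_1-d_1)\omega/k$. We have $|\hat d_1|\preceq n^{-1/2}$ by (A.10), and $\omega/k\lesssim\bar h$, so (A.15) applies again.
- If the model is exceptional, take $a=0$. Then $|d_*|\lesssim\omega/k\lesssim\alpha\bar h\preceq\bar h/\sqrt n$.

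Let $x_3$ be the rounded value of $-sd_*/y_m^2$. This makes $|d_*|/\bar h\preceq L^{-J}n^{-1/2}+o_*$. Insert these bounds into (A.12), and use (A.8), (A.10), (A.13) and (A.16). We obtain $\sum_{I_2}u_t^2\preceq L^{-2J}+o_*$. No hidden exponent depends on $J$, so a large absolute constant $J$ completes the proof. ∎

### A.6 Lower bounds

In the next two proofs, $\hat c_t$ denotes an arbitrary estimator applied to $y_{t-n},\dots,y_{t-1}$, for $n<t\le2n$. By stationarity, its relative error has the same law for every $t$. We put $\hat h_t=\{(\hat c_t/\xi)^+\}^2$, where the Gaussian expectile $\xi$ is nonzero because $\tau\ne1/2$.

**Proposition 2 (Unknown memory).** *For each $a\in(0,1/3)$ there is $c>0$ such that, for all large $n$ and every estimator, some Gaussian GARCH(1,1) model with $\alpha+\beta<1$ has*
$$
P\big(|\hat c_{n+1}-c_{n+1}|\le c\,\sigma_{n+1}\Delta_n\big)<3a.
$$

*Proof.* Let $M=\lfloor\log n/(12\log4)\rfloor$ and $\delta^2=\varepsilon\log M/n$, with $\varepsilon>0$ small. For $1\le i\le M$, let model $P_i$ have
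$$
1-\beta_i=k_i=4^{-i}n^{-1/4},\qquad\alpha_i=\delta\sqrt{k_i},\qquad\omega_i=k_i-\alpha_i.
$$
Then $k_i\ge n^{-1/3}$, $h_t\ge1/2$, $Eh_t=1$ and $\operatorname{Var}h_t\lesssim\delta^2$. Let $P_0$ be the iid standard Gaussian law. Conditioning on $h_1$ and using convexity, the laws of $y_1,\dots,y_{2n}$ satisfy
$$
\mathrm{KL}(P_i\|P_0)\le nE(h_t-1-\log h_t)\le C\varepsilon\log M.
$$
Define the observable filters $v_{i,t}=1+\alpha_i\sum_{0\le j<\sqrt n}\beta_i^j(y_{t-1-j}^2-1)$. Under $P_i$, $E|h_t-v_{i,t}|\le\exp(-n^{1/6})$.

Suppose that $P_i(|\hat c_{n+1}-c_{n+1}|\le\varepsilon\delta\sigma_{n+1})\ge3a$ for every $i$. For a suitable $C_1=C_1(\tau)$, the set
$$
S_i=\{n<t\le2n:|\hat h_t-v_{i,t}|\le C_1\varepsilon\delta\}
$$
has expected size at least $(3a-o(1))n$ under $P_i$. Hence $P_i(|S_i|\ge an)\ge a$.

Under $P_0$ and for $i\ne l$, the variable $(v_{i,t}-v_{l,t})/\delta$ is a weighted sum of iid variables with uniformly vanishing weights. Its variance is
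$$
2\{1-2\sqrt{k_ik_l}/(k_i+k_l)\}+o(1)\ge2/5+o(1).
$$
By the Berry–Esseen theorem, $P_0(|v_{i,t}-v_{l,t}|\le2C_1\varepsilon\delta)\le a^2/8$ for small $\varepsilon$ and large $n$. These events are $\lceil\sqrt n\rceil$-dependent in $t$. By Chebyshev's inequality, $|S_i\cap S_l|\le a^2n/4$ for all pairs, outside an event of probability $O(M^2n^{-1/2})$.

When all intersections are this small, Bonferroni's inequality shows that fewer than $\lceil2/a\rceil$ of the sets have size at least $an$. Therefore $M^{-1}\sum_iP_0(|S_i|\ge an)\le C/M$. Apply (A.2) to the joint law of a uniform index $i$ and the data. We get $a\log(M/C)-\log2\le C\varepsilon\log M$, which is false for small $\varepsilon$ and large $n$. ∎

**Proposition 3 (Hidden floor).** *Let $(\log n)^4\le D\le n^{1/10}$. Over the Gaussian models in $\mathcal G_{1/D,4}$, the minimax risk is $\gtrsim\log D/n$.*

*Proof.* Take $\alpha=D/\sqrt n$, and choose $\beta\in(1-\alpha,1)$ so that $EA_t^{1/D}=1$. Only $\omega$ will be unknown. By Lemma 4(i), $\alpha/2\le k\le\alpha$. Taylor expansion gives
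$$
-C\alpha^2/D\le E\log A_t<0,\qquad\operatorname{Var}(\log A_t)\sim2\alpha^2,\qquad E(\log A_t)^4\lesssim\alpha^4 .
$$
Let $S_j$ be a random walk with increments distributed as $\log A_t$. Since $n\alpha^2=D^2$, Donsker's theorem for triangular arrays gives
$$
P\big(\max_{j\le n}|S_j|\le D\big)\gtrsim1,\qquad P\big(\min_{j<n}S_j\le-5D\big)\gtrsim1.\tag{A.18}
$$

*Step 1: the stationary law.* The ratio $H=h_1/\omega$ is distributed as $\sum_{j\ge0}e^{S_j}$. Let $S^*=\sup_jS_j$. The mean excess of a $\chi_1^2$ variable is bounded, so $E(A_t/x\mid A_t>x)\le1+C\alpha\le e$ for $x\ge1$. Stop the martingale $e^{S_j/D}$ when $S_j$ first exceeds $x$, and bound the overshoot by Jensen's inequality. This gives
$$
e^{-(x+1)/D}\le P(S^*>x)\le e^{-x/D},\qquad x\ge0.
$$
By Lemma 4(ii), $EA_t^{1/(2D)}\le1-c/n$. Hence $\sum_{j\ge n^2}e^{S_j}\le1$ outside an event of probability $Cne^{-cn}$, and then $S^*\le\log H\le S^*+3\log n$. Consequently,
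$$
P(2D\le\log H\le3D)\gtrsim1,\qquad\sup_{x\ge D}P(|\log H-x|\le\sqrt D)\lesssim D^{-1/2}.\tag{A.19}
$$

*Step 2: a prior.* Draw $\log\omega$ uniformly from $[0,6D]$ and reveal $h_1$. Condition on the event $\{2D\le\log H\le3D,\ 3D\le\log h_1\le6D\}$, which has probability $\gtrsim1$. Given this event, $h_1$ and $H$ are independent. After rescaling, we may therefore assume that $h_1=1$ and that $\omega=1/H$ has a prior $\Pi$ on $[e^{-3D},e^{-2D}]$. By (A.19), $\Pi$ gives mass $\lesssim D^{-1/2}$ to every event $\{|\log\omega-x|\le\sqrt D\}$. It suffices to show that the expected losses over $n<t\le2n$ sum to $\gtrsim\log D$ in this problem.

*Step 3: from loss to divergence.* Let $h_t^0$ be the observable variance filter with $h_1^0=1$ and intercept zero. Then $0\le h_t-h_t^0\le\omega/k\le h_t$. Put $q=\lceil1/k\rceil$. For $t>n$, the last $q$ returns give $h_t^0\ge(\omega/k)V_t/(4q)$, where $V_t$ has the $\chi_q^2$ law. So $h_t/h_t^0\le1+4q/V_t$, and
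$$
E\{(h_t/h_t^0)\,\mathbf 1(h_t>9h_t^0)\}\lesssim e^{-cq}.
$$
Let $Q$ generate $y_t$, for $t>n$, as a centered Gaussian variable whose variance is the projection of $\hat h_t$ onto $[h_t^0,9h_t^0]$. When $h_t$ lies in that interval, the one-step divergence is at most a constant times the loss. By the chain rule, the total expected loss is at least $c\mathcal K-o(1)$, where
$$
\mathcal K=\int\Pi(d\omega)\,E_\omega\,\mathrm{KL}\{P_\omega(\cdot\mid y_1,\dots,y_n)\,\|\,Q(\cdot\mid y_1,\dots,y_n)\}
$$
compares the conditional laws of $y_{n+1},\dots,y_{2n}$.

*Step 4: the floor is found in the second half.* Let $\mathcal A=\{|\log h_t^0|\le D\text{ for all }1\le t\le n+1\}$. Under the law $P_0$ with $\omega=0$, the process $\log h_t^0$ is the random walk. So $P_0(\mathcal A)\gtrsim1$ by (A.18).

On $\mathcal A$, we have $1\le h_t/h_t^0\le1+1/n$ for $t\le n+1$. The density of $y_1,\dots,y_n$ under $P_\omega$ is therefore at least $e^{-1/2}$ times its density under $P_0$ on $\mathcal A$. It follows that $\mathcal K\gtrsim\mathrm{KL}(\bar P\|\bar Q)$. Here both laws draw $\omega$ from $\Pi$ and, independently, $y_1,\dots,y_n$ from $P_0(\cdot\mid\mathcal A)$. The law $\bar P$ continues with $P_\omega$, and $\bar Q$ continues with $Q$.

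Consider the event
$$
E=\Big\{\big|\min_{n<t\le2n}\log y_t^2-\log\omega\big|\le\sqrt D\Big\}.
$$
Under $\bar Q$, the data are independent of $\omega$, so $\bar Q(E)\lesssim D^{-1/2}$. Under $\bar P$, we have $h_{n+1}\le2e^D$ and
$$
h_{n+1+j}=h_{n+1}e^{S_j}+\omega\sum_{i=1}^je^{S_j-S_i},
$$
where the walk is now started at time $n+1$. If its minimum over $j<n$ is at most $-5D$, then $h_{n+1+j}\le n\omega$ at the minimizing $j$. Always $h_t\ge\omega$. With probability tending to one, $|\log\eta_t^2|\le5\log n$ for all $n<t\le2n$. By (A.18), $\bar P(E)\gtrsim1$. Inequality (A.2) now gives $\mathcal K\gtrsim\log D$. ∎

*Proof of the lower bound in Theorem 2.* Proposition 2 gives the bound $c\log\log n/n$ for every $\kappa$. Let $D=\min(1/\kappa,n^{1/10})$, so that $\mathcal G_{1/D,4}\subset\mathcal G_{\kappa,4}$. If $D<(\log n)^4$, then $\ell_n(\kappa)\le5\log\log n$ and we are done. Otherwise $\log D\gtrsim\ell_n(\kappa)$, and Proposition 3 applies. ∎

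*Proof of Theorem 1(b).* Choose $b$ and $u>0$ with $\max(\gamma,1/2)+2u<b<2/r$, and put $k=n^{-u}$. Let $\eta_t=s_tZ_t$, where the $Z_t$ are standard Gaussian and independent of the iid scales $s_t$. With probability $1/n$ there is a *jump*, $s_t^2=n^b$. Otherwise $s_t^2=\bar s^2:=(1-n^{b-1})/(1-1/n)$. For large $n$, this law satisfies Assumption A1. Its expectile tends to the Gaussian one, because $E|\eta_t-Z_t|\to0$.

For $a\in[1,2]^p$, consider
$$
h_t=\omega+n^{-b}\sum_{i=1}^pa_iy_{t-i}^2+(1-k)h_{t-p},\qquad\omega=k-\bar s^2n^{-b}\sum_{i=1}^pa_i .
$$
Since $pn^{-b}/k\to0$, the persistence is at most $1-k/2$. The stationary solution has a bounded mean and satisfies
$$
h_t=1+\sum_{i=1}^pa_iV_{t,i}\ge\tfrac12,\qquad V_{t,i}=n^{-b}\sum_{l\ge0}(1-k)^l(y_{t-i-lp}^2-\bar s^2).
$$

*Step 1: removing the remote past.* Restrict the sums defining $V_{t,i}$ to times after $-n$, and drive both processes with the same innovations. Their states at time 1, consisting of the preceding $p$ squared returns and variances, differ in expected $\ell^1$ norm by at most
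$$
Cp(1-k/2)^{n/p-1}\le\exp(-n^{c}).
$$
Given a state and the scales $s_t$, the sample is conditionally Gaussian. For any fixed observations, the two variance filters are at least $1/2$ and differ by at most the $\ell^1$ distance between the states. The loss is Lipschitz in $\log h_{n+1}$. By Pinsker's inequality, the risks therefore differ by at most $C\sqrt n\exp(-n^c)$. We work with the truncated process from now on.

*Step 2: a single jump.* For $1\le i\le p$ and $1\le l\le1/k$, let $E_{i,l}$ be the event that the only jump in $(-n,n]$ occurs at $t_0=n+1-i-lp$. These events are disjoint, and each has probability $\gtrsim1/n$.

Condition on $E_{i,l}$. By Minkowski's inequality,
$$
\|h_t\|_2\le1+o(1)\big(1+\max_{t'<t}\|h_{t'}\|_2\big)+2\sqrt3\,\|h_{t_0}\|_2\,\mathbf 1(t>t_0).
$$
Induction gives $\|h_t\|_2\lesssim1$ for $t\le n+1$. The jump enters $V_{t,i}$ at only $l$ times $t\le n$. Hence
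$$
\sum_{-n<t\le n}EV_{t,i}^2\lesssim n^{1+2u-2b}+l\lesssim l.
$$
Increase $a_i$ by $\varepsilon/\sqrt l$, staying within $[1,2]$. This changes the filter by $\varepsilon V_{t,i}/\sqrt l$. The divergence between the two conditional laws of $(y_t)_{-n<t\le n}$ is $\lesssim\varepsilon^2$. For small $\varepsilon$, their total variation distance is at most $1/4$.

On the other hand, $V_{n+1,i}\ge Z_{t_0}^2/8-o(1)$. With conditional probability at least $1/2$, we have both $V_{n+1,i}\ge c$ and $h_{n+1}\le C$. On that event, both volatilities are of order one and the two targets differ by $\gtrsim1/\sqrt l$. For any estimator, the two conditional risks therefore sum to $\gtrsim1/l$.

*Step 3: averaging.* Draw $a$ uniformly from $[1,2]^p$. Step 2 shows that the average conditional risk given $E_{i,l}$ is $\gtrsim1/l$. The average risk is thus
$$
\gtrsim\frac1n\sum_{i=1}^p\sum_{1\le l\le n^u}\frac1l\gtrsim\frac{p\log n}{n}.
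$$
For $p=1$, the models used have $\alpha+\beta<1$, so they belong to every $\mathcal G_{\kappa,r}$. ∎

### A.7 Prediction intervals

*Proof of Corollary 1.* (a) The proof of the upper bound in Theorem 2 shows that the left-hand side of Lemma 2 is $\lesssim\Delta_n^2$. By Markov's inequality, with probability at least $1-\vartheta$,
$$
|\hat f_{n+1}-f_{n+1}|+|\hat\xi-\xi'|\lesssim\Delta_n.
$$
On this event, $|\hat c_{n+1}-c_{n+1}|\lesssim e^{\hat f_{n+1}/2}\Delta_n$ and $e^{\hat f_{n+1}/2}\lesssim\sigma_{n+1}$.

(b) Apply Proposition 2 with $3a=(1-\vartheta)/2$ to the midpoint of the interval, taken to be zero if the interval is unbounded. In the resulting model, with probability at least $(1-\vartheta)/2$, the interval contains $c_{n+1}$ while its midpoint is more than $c\,\sigma_{n+1}\Delta_n$ away from it. Its length then exceeds $c\,\sigma_{n+1}\Delta_n$. ∎
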